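# A short proof of the ARISEN guarantees for influence maximization in an unknown network

Claude

*Autonomous unpublished manuscript*

## Contents

1 Analysis of ARISEN
- 1.1 Preliminaries
- 1.2 Summary
- 1.3 Disconnected communities
- 1.4 Accuracy of the estimates
- 1.5 General case: $p_b>0$

## 1 Analysis of ARISEN

We give a short proof of the two approximation guarantees for the ARISEN algorithm of Wilder, Immorlica, Rice and Tambe [10, Theorems 1 and 2]. The proof yields better ratios and needs only $O(\log^3 n)$ queries. It also avoids a bound on the optimum, [10, Lemma 21], which is false in general.

### 1.1 Preliminaries

The $n$ nodes are split into communities with $|C_1|\ge\dots\ge|C_L|$. Pairs of nodes are edges independently, with probability $p_w$ inside a community and $p_b$ otherwise. Let $G_w$ be the graph of within-community edges. A query reveals the edges at one node, which is either uniformly random or adjacent to a node already queried.

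We use the description of the cascade due to Kempe et al. [6]. Each edge is made *live* by an independent coin of bias $q$, and the seeds influence the live components that contain them. The algorithm picks $K$ seeds and never sees the coins. Let $ALG$ be its expected influence, and let $OPT$ be the expected influence of the best $K$ seeds chosen with knowledge of the graph. Then $OPT$ is at most the expected total size of the $K$ largest live components.

As in [10], we take $K\le L$. We also take $K\ge2$, since the ratios in [10] are negative for $K=1$. Write $[K]=\{1,\dots,K\}$ and $\mu=\frac1K\sum_{i\le K}|C_i|$. Logarithms are natural, and "whp" means with probability $1-o(1)$ as $n\to\infty$.

Let $\zeta(\lambda)$ be the largest root in $[0,1]$ of $\zeta=1-e^{-\lambda\zeta}$, with $\zeta(\infty)=1$. This function is continuous and nondecreasing on $[0,\infty]$, and positive exactly when $\lambda>1$.

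**Lemma 1** (Erdős and Rényi [4])**.** *If $r\to\infty$ and $rp\to\lambda\in[0,\infty]$, then whp the largest component of $\mathcal G(r,p)$ has $(\zeta(\lambda)+o(1))r$ nodes and all others have $o(r)$ nodes.*

The statements in [10] involve parameters $0<\epsilon<1$ and $0<\rho\le\mu/n$. Put $\beta(x)=\zeta(p_wqx)$ and
$$\beta_{max}=\beta(|C_1|),\qquad \beta_K=\beta(|C_K|),\qquad \beta_{min}=\beta((1-\epsilon)|C_K|).$$
Our assumptions are those of [10].

**Assumption 1.** $p_w=O(\frac{\log n}{n})$, and $p_w>\frac{\log|C_i|}{|C_i|}$ for all $i$.

**Assumption 2.** $p_wq|C_i|>1$ for all $i$.

**Assumption 3.** $\epsilon^5\rho\,|C_i|=n^{\Omega(1)}$ for all $i$.

In [10], Assumption 2 means that cascades reach a linear portion of a community. Accordingly, we take $\beta_K$ to be bounded away from $0$. For fixed $\epsilon$ this loses nothing even under the bare inequality: either $\beta_{min}=0$ and the guarantees of [10] are trivial, or $\beta_K\ge\zeta(\frac1{1-\epsilon})>0$.

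Assumption 3 alone would allow sublinear communities, but Assumption 1 excludes them. Indeed, $\log|C_i|=\Omega(\log n)$ and $|C_i|>\log|C_i|/p_w$, so
$$|C_i|=\Theta(n),\qquad L=O(1),\qquad p_w|C_i|=\Theta(\log n).$$

An asymptotic inequality holds if every subsequence has a further subsequence along which it holds. We may therefore suppose that $K$ and $L$ are constant, that $|C_i|/n\to s_i>0$, and that $p_wqn\to\lambda\in[0,\infty]$. Set
$$\gamma_i=\zeta(\lambda s_i)=\lim\beta(|C_i|),\qquad a_i=\gamma_is_i .$$
Each of $s_i,\gamma_i,a_i$ is nonincreasing in $i$, and $a_K>0$. By Lemma 1, whp the largest live component inside $C_i$ has $(a_i+o(1))n$ nodes. We call it the *giant* of $C_i$.

We use the Chernoff bound in one form only. If $Y$ is binomial with mean $\Theta(\log n)$, then
$$\Pr\big[\,|Y-\mathbb EY|>(\log n)^{-1/4}\,\mathbb EY\,\big]\le e^{-\Omega(\sqrt{\log n})}.\tag{1}$$
This permits a union bound over polylogarithmically many events.

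### 1.2 Summary

#### ARISEN and earlier work

ARISEN samples nodes and weights each sample inversely to the estimated size of its community. Every community then carries weight about $1$. The seeds are drawn from the $K$ units of weight with the largest estimates.

> **Algorithm 1** ARISEN [10], with $T=\lceil\log n\rceil$, $R=\lceil\log^2n\rceil$ and no burn-in
>
> **Step 1.** For $j=1,\dots,T$, choose a uniform node $v_j$ and run a random walk of $R$ nodes starting at $v_j$. Keep each visit to a node $u$ independently with probability $1/d(u)$. Let $\hat d_j$ be the mean degree over the kept visits, and set $\hat S_j=\frac{\hat d_j-p_bn}{p_w-p_b}$.
>
> **Step 2.** Set $w_j=n/(\hat S_jT)$.
>
> **Step 3.** Let $\tau$ be the largest estimate such that the samples with $\hat S_j\ge\tau$ have total weight at least $K$. Set $w_j=0$ whenever $\hat S_j<\tau$.
>
> **Step 4.** Draw $K$ seeds independently from the samples, with probabilities proportional to the weights.

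The pseudocode in [10] divides the sum of the kept degrees by $R$. The estimator analyzed there, in the proof of its Lemma 5, is the mean used above. If no threshold $\tau$ exists, Step 3 discards nothing. If some estimate is undefined or nonpositive, which we show has probability $o(1)$, the output is arbitrary.

The algorithm makes $TR=O(\log^3n)$ queries. This is within the budget $O\big(\frac1{\epsilon^5\rho}\log^3\frac1{\epsilon\rho}\log^6n\big)$ of [10] for all $\epsilon$ and $\rho$.

The only earlier proof we know is the one in [10]. It controls the walks through spectral gaps, mixing times, Markov chain concentration and conductance. It treats truncation by sorting communities into four classes, and it bounds $OPT$ through a chain of branching processes and a convex program. We keep one of its ideas, the contraction of each giant to a single vertex.

#### Proof overview: $p_b=0$

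The walks do not need to mix. Whp every node they visit has nearly its expected degree, so any average of the visited degrees is accurate. Each draw in Step 4 then closes, in expectation, about a $\gamma_K/K$ fraction of the gap to the value of the top $K$ giants. The greedy recursion of Nemhauser, Wolsey and Fisher [8] finishes the argument.

#### Proof overview: $p_b>0$

Whp the algorithm never sees a between-community edge, so the same analysis applies to its choices. Contracting the giants leaves a weighted random graph on $L$ vertices. We compare its $K$ heaviest components with the weight *reached from* its $K$ heaviest vertices. Both are controlled by one parameter $\chi$, the susceptibility. The first grows at most like $\chi^2$ and the second like $\chi$, until they saturate. Only one factor $\chi\le1/(1-c_{max})$ is lost.

### 1.3 Disconnected communities

**Theorem 1.** *Let $p_b=0$. Under Assumptions 1–3, Algorithm 1 uses $O(\log^3n)$ queries and satisfies*
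$$ALG\ge\big(1-e^{-\beta_K}-o(1)\big)\,OPT.$$
*In particular, its approximation ratio is at least*
$$\frac{\beta_{min}^2}{\beta_{max}}\Big(1-e^{-(1-\epsilon)}-\epsilon-\frac1K-o(1)\Big).$$

The second statement is [10, Theorem 1]. It follows from the first because $\beta_K$ is bounded away from $0$ and
$$1-e^{-\beta_K}\ge(1-1/e)\beta_K,\qquad \beta_K\ge\beta_{min}^2/\beta_{max}.\tag{2}$$

In Lemmas 2–4 the algorithm runs on $G_w$. So that the lemmas can be reused later, we allow any value $0\le p_b<1/n$ in the formula for $\hat S_j$.

#### Analysis of Step 1

The following lemma is proved in Section 1.4.

**Lemma 2.** *Whp the following hold.*

*(a) The samples are distinct, and each $C_i$ contains $(1+o(1))s_iT$ of them.*

*(b) Uniformly in $j$, we have $\hat S_j=(1+o(1))s_in$, where $v_j\in C_i$.*

*(c) No value is shared by more than $o(T)$ of the estimates.*

#### Analysis of Steps 2 and 3

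Let $P=\{i:s_i>s_K\}$ and $Q=\{i:s_i=s_K\}$, so that $|P|<K\le|P|+|Q|$. Given the outcome of Steps 1–3, let $x_i/K$ be the probability that one draw in Step 4 lands in $C_i$.

**Lemma 3.** *On the event of Lemma 2, one draw selects any given sample with probability $O(1/T)$, and*
$$x_i=1+o(1)\ \ (i\in P),\qquad x_i\le1+o(1)\ \ (i\in Q),\qquad \sum_{i\in Q}x_i=K-|P|+o(1).$$

*Proof.* After Step 2, each sample in $C_i$ weighs $(1+o(1))/(s_iT)$, so each community weighs $1+o(1)$. Step 3 admits groups of equal estimates in decreasing order until the weight reaches $K$ or the samples run out. Each group weighs $o(1)$ by (c), and $L\ge K$, so the admitted weight is $K+o(1)$. By (b), the samples from $P$ come first, then those from $Q$, then the rest. The claims follow. □

#### Analysis of Step 4

Let $U$ be the set of samples, and let $D_i$ be the largest component of the live graph induced on $C_i\setminus U$. The set $U$ is independent of the graph and has size $o(n)$, so Lemma 1 gives $|D_i|=(a_i+o(1))n$ whp. Let $X$ be the set of indices $i$ such that some seed in $C_i$ has a live edge to $D_i$.

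**Lemma 4.** *Let $F:2^{[L]}\to[0,1]$ be a fixed monotone submodular function that is invariant under permutations of $Q$. Then*
$$\mathbb EF(X)\ge(1-e^{-\gamma_K})F([K])-o(1).$$

*Proof.* Given $U$, the sets $D_i$ depend only on pairs that avoid $U$. So, given $U$ and these sets, a sample in $C_i$ has $\mathrm{Bin}(|D_i|,p_w)$ neighbors in $D_i$. By (1), whp this number is $(1+o(1))p_wa_in$ for every $i\in P\cup Q$ and every sample in $C_i$.

Now reveal $G_w$, Steps 1–3, and the coins of all edges that avoid $U$. Suppose that the event just described and the event of Lemma 2 both hold. The coins of the edges at $U$ are still unrevealed. Hence distinct samples have live edges to their sets $D_i$ independently. For $i\in P\cup Q$, each does so with probability at least
$$1-\exp\big(-(1+o(1))\,qp_wa_in\big)\ \longrightarrow\ 1-e^{-\lambda s_i\gamma_i}=\gamma_i\ge\gamma_K.$$

Make the draws one at a time, revealing the coins from each seed to its $D_i$. Let $X_k$ be the part of $X$ produced by the first $k$ draws, and put $\Delta_i=F(X_k\cup\{i\})-F(X_k)\ge0$. Let $S$ consist of $P$ and the $K-|P|$ elements of $Q$ with the smallest $\Delta_i$. Then
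$$\sum_{i\in P\cup Q}x_i\Delta_i\ \ge\ \sum_{i\in S}\Delta_i-o(1)\ \ge\ F(S)-F(X_k)-o(1).$$
The first inequality follows from Lemma 3, and the second from submodularity and monotonicity. By symmetry, $F(S)=F([K])$. The next draw repeats an earlier sample with probability $O(1/T)$, so
$$\mathbb E[F(X_{k+1})-F(X_k)]\ge\frac{\gamma_K}{K}\big(F([K])-\mathbb EF(X_k)\big)-o(1).$$
After $K$ draws, the gap $F([K])-\mathbb EF(X)$ is at most $(1-\gamma_K/K)^KF([K])+o(1)\le e^{-\gamma_K}F([K])+o(1)$. □

*Proof of Theorem 1.* Take $F(S)=\sum_{i\in S}a_i$. The seeds influence $D_i$ for every $i\in X$, so $ALG\ge n\,\mathbb EF(X)-o(n)$. Lemma 1 gives $OPT\le nF([K])+o(n)$. Since $F([K])>0$ and $\beta_K\to\gamma_K$, Lemma 4 proves the theorem. □

### 1.4 Accuracy of the estimates

Part (c) of Lemma 2 is needed only because Step 3 keeps every sample tied at the threshold. For it we use the Kolmogorov–Rogozin inequality.

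**Lemma 5** (Rogozin [9])**.** *There is an absolute constant $C$ such that, for independent real random variables $Y_t$ with finite support,*
$$\max_x\Pr\Big[\sum_tY_t=x\Big]\le C\Big(\sum_t\big(1-\max_y\Pr[Y_t=y]\big)\Big)^{-1/2}.$$

*Proof of Lemma 2.* (a) A collision has probability at most $T^2/n$. The counts follow from the law of large numbers.

(b) Call a node *typical* if its degree in $G_w$ is within a factor $1\pm(\log n)^{-1/4}$ of its expectation. By (1), each node is atypical with probability at most $\eta=e^{-\Omega(\sqrt{\log n})}$. Let $W_1,\dots,W_R$ be one of the walks. For some constant $C'$ and all $t$ and $u$,
$$\Pr[W_1\text{ is typical},\ W_t=u\mid G_w]\le\frac{C'\,d(u)}{n\log n}.\tag{3}$$
This holds for $t=1$ because typical degrees are $\Omega(\log n)$. Each step preserves it, because the measure $u\mapsto d(u)$ is stationary for the walk.

By Cauchy–Schwarz, $\mathbb E[d(u)\mathbf 1\{u\text{ is atypical}\}]=O(\sqrt\eta\,\log n)$. Summing (3) over atypical nodes shows that $W_t$ is atypical with probability at most $\eta+O(\sqrt\eta)$. So whp all $TR$ visits are to typical nodes.

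In that case each visit is kept with probability $\Theta(1/\log n)$, and the chance that some walk keeps nothing is at most $Te^{-\Omega(R/\log n)}=o(1)$. Thus, for $v_j\in C_i$, the value $\hat d_j$ is an average of typical degrees in $C_i$ and equals $(1+o(1))p_w|C_i|$. Since $p_bn<1$ and $p_b=o(p_w)$, part (b) follows.

(c) The expected number of edges is $O(n\log n)$. Given that an edge is present, the degrees of its ends are independent, and by Lemma 5 they agree with probability $O((\log n)^{-1/2})$. By (3), given $G_w$, the probability that the walk starts at a typical node and uses a specified edge at step $t$ is $O(1/(n\log n))$. Hence $\Pr[d(W_t)=d(W_{t+1})]=o(1)$ uniformly in $t$.

By Markov's inequality, whp at least $R/2$ consecutive pairs on the walk have different degrees. Then, for every real $x$, at least $R/4$ visits have $d(W_t)\ne x$.

Fix the graph, such a trajectory for walk 1 with all its nodes typical, and the value $x=\hat d_2$. Let $\xi_t$ indicate that visit $t$ of walk 1 is kept. A tie $\hat d_1=x$ requires $\sum_t\xi_t(d(W_t)-x)=0$. By Lemma 5, this has probability $O((R/\log n)^{-1/2})=o(1)$. The number of tied pairs of estimates is therefore $o(T^2)$ in expectation, and hence whp. This gives (c). □

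### 1.5 General case: $p_b>0$

We add the two remaining assumptions of [10].

**Assumption 4.** $c_{max}:=\max_i\,p_bq\,|C_i|(n-|C_i|)<1$.

**Assumption 5.** $p_b<1/n$.

The supplement [10] does not display a definition of $c_{max}$. We use the largest of the quantities bounded in its Assumption 4. Any larger value would only weaken the next statement.

**Theorem 2.** *Under Assumptions 1–5, Algorithm 1 uses $O(\log^3n)$ queries and satisfies*
$$ALG\ge\frac{1-c_{max}}{6\log\frac n\mu}\big(1-e^{-\beta_K}-o(1)\big)\,OPT.$$
*In particular,*
$$ALG\ge\frac{1-c_{max}}{12\log\frac n\mu}\cdot\frac{\beta_{min}^2}{\beta_{max}}\Big(1-e^{-(1-\epsilon)}-\epsilon-\frac1K-o(1)\Big)OPT.$$

The second statement is [10, Theorem 2]. It follows from the first by (2).

There are at least two communities, all of linear size, so Assumption 4 bounds $p_bqn^2$. Passing to a further subsequence, suppose that $p_bqn^2\to\kappa$. Then
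$$c_{max}\to c:=\max_i\kappa s_i(1-s_i)\le1.$$

Let $H$ be the random graph on $[L]$ in which vertex $i$ has weight $a_i$ and each edge $ij$ is present independently with probability $1-e^{-\kappa a_ia_j}$. This is the graph underlying Aldous's multiplicative coalescent [2]. Define:

- $F(S)$, the expected total weight of the components of $H$ that meet $S$;
- $M$, the expected total weight of the $K$ heaviest components of $H$.

#### Reduction to $H$

**Lemma 6.** *We have $ALG\ge(1-e^{-\gamma_K})F([K])\,n-o(n)$ and $OPT\le Mn+o(n)$.*

*Proof.* Run the algorithm on $G_w$. This run is independent of the between-community edges. By Assumptions 4 and 2, a node of $C_i$ meets such an edge with probability at most
$$p_b(n-|C_i|)<\frac1{q|C_i|}<p_w.$$
So the run agrees with the true run except with probability at most $TRp_w=o(1)$. We may analyze it instead, at a cost of $o(n)$.

Condition on this run and on all edges and coins inside communities. Join $i$ to $j$ if a live edge connects $D_i$ to $D_j$. These events are independent, and whp their probabilities are
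$$1-(1-p_bq)^{|D_i||D_j|}=1-e^{-\kappa a_ia_j}+o(1).$$
The resulting graph thus has the law of $H$, up to $o(1)$ in total variation. The seeds influence $D_j$ whenever $j$ is connected to $X$, so $ALG\ge n\,\mathbb EF(X)-o(n)$.

The function $F$ is an average of weighted coverage functions, so it is monotone and submodular. It is invariant under permutations of $Q$, because $a_i$ is constant on $Q$. Lemma 4 gives the first claim.

For the second claim, condition on the live edges inside communities. Call the components they form *small*, apart from the $L$ giants. Whp every small component $Y$ has at most $\delta n$ nodes, for some $\delta=o(1)$. The probability that some small component meets two live between-community edges is then at most
$$\sum_Y(|Y|\,np_bq)^2\le\delta\,(p_bqn^2)^2=o(1).$$
So whp giants are connected to one another only through direct edges between giants. As above, these edges form a graph whose law tends to that of $H$.

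The expected number of live between-community edges is $O(1)$. Hence the $K$ largest live components contain $O(1)$ small components in expectation, and these contribute $o(n)$ nodes. Their giants contribute at most $Mn+o(n)$ nodes in expectation. □

#### Bounding OPT

It remains to compare $M$ with $F([K])$. Suppose that $c<1$, and discard any vertices of weight $0$, which are isolated. Put
$$A=\sum_{i\le L}a_i,\qquad m=\frac1K\sum_{i\le K}a_i,\qquad b=a_K\le m,\qquad N=\frac Am\ge2 .$$
Since $a_i\le s_i$ for all $i$,
$$\kappa\sum_{i>K}a_i^2\le\kappa b(A-b)\le c.\tag{4}$$

Let $H'$ be $H$ with the vertices $1,\dots,K$ deleted. In Lemmas 8 and 9, sums and maxima over vertices range over $H'$. (If $H'$ is empty, then $M=F([K])$ and there is nothing to prove.) Write $i\leftrightarrow j$ for connection in $H'$, let $Z_i$ be the weight of the component of $i$ in $H'$, and set
$$\chi=1+\kappa\sum_ia_i\,\mathbb EZ_i .$$

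We bound the moments of $Z_i$ by a weighted form of the tree-graph argument of Aizenman and Newman [1]. Related moment bounds, stated in terms of the distance from criticality, are due to Janson and Luczak [5] for equal weights and to Konarovskyi and Limic [7] for general weights. We need the bounds in terms of $\chi$ itself. The only input is the BK inequality.

**Lemma 7** (van den Berg and Kesten [3])**.** *In a finite random graph with independent edges, the probability that several increasing events are witnessed by pairwise disjoint sets of present edges is at most the product of their probabilities.*

**Lemma 8.** *We have $\chi\le\frac1{1-c}$. Moreover, with $\theta=\frac1{2b\chi^2}$, every vertex $i$ of $H'$ satisfies*
$$\mathbb EZ_i^2\le b\chi^3a_i,\qquad \mathbb E\big[e^{\theta Z_i}-1\big]\le\frac{a_i}{b\chi}.$$

*Proof.* A vertex $j\neq i$ is connected to $i$ exactly when $i$ has an edge to the component of $j$ in $H'-i$. That component weighs at most $Z_j$, so $\Pr[i\leftrightarrow j]\le\kappa a_i\,\mathbb EZ_j$. Multiplying by $a_j$ and summing gives $\mathbb EZ_i\le\chi a_i$. Substituting this into the definition of $\chi$ and using (4) gives $\chi\le1+c\chi$, which is the first claim.

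Suppose that $i$ is connected to $\ell_1,\dots,\ell_k$, where $k\ge2$ and repetitions are allowed. Root a spanning tree of the component at $i$, and let $u$ be the last common ancestor of the $\ell_r$. If some $\ell_r$ equals $u$, let $I=\{r\}$. Otherwise, let $I$ index the $\ell_r$ in the branch below $u$ that contains $\ell_1$. In both cases $I$ is a nonempty proper subset of $[k]$, and the events
$$\{i\leftrightarrow u\},\qquad\{u\leftrightarrow\ell_r\text{ for all }r\in I\},\qquad\{u\leftrightarrow\ell_r\text{ for all }r\notin I\}$$
have disjoint witnesses.

Apply Lemma 7, with a union bound over $u$ and the unordered split $\{I,[k]\setminus I\}$. Then multiply by $a_{\ell_1}\cdots a_{\ell_k}$ and sum over $\ell_1,\dots,\ell_k$. This gives
$$\mathbb EZ_i^k\le\frac12\sum_u\Pr[i\leftrightarrow u]\sum_{j=1}^{k-1}\binom kj\,\mathbb EZ_u^j\;\mathbb EZ_u^{k-j}.$$
Put $y_k=\max_i\mathbb EZ_i^k/(k!\,a_i)$. Since $\sum_u\Pr[i\leftrightarrow u]\,a_u^2\le b\,\mathbb EZ_i\le b\chi a_i$, we obtain
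$$y_1\le\chi,\qquad y_k\le\frac{b\chi}2\sum_{j=1}^{k-1}y_jy_{k-j}\quad(k\ge2).$$
The case $k=2$ is the second moment bound. The partial sums $\sigma_r=\sum_{k=1}^r y_k\theta^k$ satisfy $\sigma_0=0$ and
$$\sigma_{r+1}\le\frac1{2b\chi}+\frac{b\chi}2\,\sigma_r^2 .$$
By induction $\sigma_r\le1/(b\chi)$ for all $r$, which gives the exponential bound. □

**Lemma 9.** $\displaystyle M\le\frac{6\log N}{1-c}\,F([K])$.

*Proof.* Let $g=M-F([K])$, which we may assume is positive. Every component of $H$ either meets $[K]$ or is a component of $H'$. Hence $g\le K\,\mathbb E\max_iZ_i$. By Jensen's inequality and Lemma 8,
$$\exp\big(\theta\,\mathbb E\max_iZ_i\big)\le1+\sum_i\mathbb E\big[e^{\theta Z_i}-1\big]\le1+\frac{A-m}b .$$
The function $x\log(1+\frac{A-m}x)$ is increasing for $x>0$, and $b\le m$. Therefore $g\le2\chi^2Km\log N$. We also have $g\le A-b$, since $M\le A$ and $F([K])\ge b$.

Set $h=g/(2\chi^2\log N)$. The two bounds on $g$, together with (4), give
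$$h\le Km,\qquad \kappa b\chi^2h\le\frac{c}{2\log N}\le1 .$$

Given $H'$, the component of $i$ has an edge to $[K]$ with probability $1-e^{-\kappa KmZ_i}$. Replace $Km$ by $h$, and then use $1-e^{-x}\ge x-x^2/2$, Lemma 8 and (4):
$$
\begin{aligned}
F([K])&=Km+\sum_ia_i\,\mathbb E\big[1-e^{-\kappa KmZ_i}\big]\\
&\ge h+\kappa h\sum_ia_i\,\mathbb EZ_i-\frac{\kappa^2h^2}2\sum_ia_i\,\mathbb EZ_i^2\\
&\ge\chi h\Big(1-\frac{\kappa b\chi^2h}2\Big)\ \ge\ \frac{\chi h}2\ =\ \frac g{4\chi\log N}.
\end{aligned}
$$
Thus $M\le(1+4\chi\log N)F([K])$. The lemma follows from $\chi\le1/(1-c)$ and $1\le2\log N$. □

*Proof of Theorem 2.* By Lemma 6, $ALG/OPT\ge ALG/n$ is bounded away from $0$. If $c=1$, the claimed ratio tends to $0$ and we are done.

Let $c<1$. Since $\gamma_i$ is nonincreasing,
$$N=K\,\frac{\sum_{i\le L}\gamma_is_i}{\sum_{i\le K}\gamma_is_i}\le\frac K{\sum_{i\le K}s_i}=\lim\frac n\mu .$$
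Lemmas 6 and 9 now give
$$\liminf\frac{ALG}{OPT}\ge(1-e^{-\gamma_K})\frac{F([K])}M\ge\lim\ \frac{1-c_{max}}{6\log\frac n\mu}\,\big(1-e^{-\beta_K}\big).$$
This proves the theorem. □

#### Why spread between communities is counted

The proof in [10] credits the algorithm only with influence inside the seeded communities. It then relies on its Lemma 21, which asserts that
$$OPT\le\frac{12\log(n/\mu)}{1-c_{max}}\,K\mu .$$
The following example, which is not used above, shows that this bound can fail.

Take $q=1$, $K=2$, $L$ equal communities, $p_w=2L\log n/n$ and $c_{max}=c=0.99$. As $n\to\infty$, the communities are connected whp, and the graph they form tends to $\mathcal G(L,1-e^{-c/(L-1)})$. As $L\to\infty$, the largest component of this graph has $(1+o(1))\log L/(c-1-\log c)$ vertices with probability tending to $1$ [4].

Since $q=1$, the optimum can seed that component. So $OPT>19000\,\mu\log L$ for a large fixed $L$ and all large $n$, whereas the asserted bound is $2400\,\mu\log L$. The error is in Claim 3 of [10], where the Chernoff exponent should be quadratic in $1-c_{max}$. Lemma 9 recovers the stated guarantee because the algorithm's own seeds also spread between communities.

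## References

[1] Michael Aizenman and Charles M. Newman. Tree graph inequalities and critical behavior in percolation models. *Journal of Statistical Physics*, 36:107–143, 1984.

[2] David Aldous. Brownian excursions, critical random graphs and the multiplicative coalescent. *Annals of Probability*, 25:812–854, 1997.

[3] Jacob van den Berg and Harry Kesten. Inequalities with applications to percolation and reliability. *Journal of Applied Probability*, 22:556–569, 1985.

[4] Paul Erdős and Alfréd Rényi. On the evolution of random graphs. *Publications of the Mathematical Institute of the Hungarian Academy of Sciences*, 5:17–61, 1960.

[5] Svante Janson and Malwina J. Luczak. Susceptibility in subcritical random graphs. *arXiv:0806.0252*, 2008.

[6] David Kempe, Jon Kleinberg, and Éva Tardos. Maximizing the spread of influence through a social network. In *KDD*, pages 137–146, 2003.

[7] Vitalii Konarovskyi and Vlada Limic. On moments of multiplicative coalescents. *arXiv:2108.11799*, 2021.

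[8] George L. Nemhauser, Laurence A. Wolsey, and Marshall L. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 14:265–294, 1978.

[9] Boris A. Rogozin. An estimate for concentration functions. *Theory of Probability and Its Applications*, 6:94–97, 1961.

[10] Bryan Wilder, Nicole Immorlica, Eric Rice, and Milind Tambe. Maximizing influence in an unknown social network. In *AAAI*, 2018. Numbered statements refer to the supplemental material.
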